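\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\MM}{\mathcal M}
\newcommand{\Risk}{\mathcal R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\jb}[1]{\langle#1\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Compactly Supported Kernel Ridge Regression over H\"older Classes:\\
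Exact Pointwise and Uniform Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the pointwise risk of kernel ridge regression with compactly supported radial kernels over H\"older--Zygmund balls, up to constants, as a function of the sample size, the ridge parameter and the support radius. Let $d\ge2$, let the RKHS be $H^{\nu/2}$, and let the kernel vanish to order $\beta$ at the edge of its support. With a fixed radius and the best ridge parameter, targets of smoothness $s$ are estimated at the rate that belongs to smoothness $s-\theta$, where
\[
 \theta=\max\{0,\ \nu-1-\beta,\ 2(\nu-1-\beta)-(d-2)/2\}.
\]
Tuning the radius as well reduces the loss to exactly $s\theta/\nu$. The same exponents govern derivatives and interior uniform loss. The estimator is therefore minimax if and only if $\beta\ge\nu-1$. Wendland's kernels meet this condition in the plane and are polynomially suboptimal in every dimension $d\ge3$. Raising one exponent restores optimality without changing the RKHS or the sparsity of the Gram matrix.
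\end{abstract}

\section{Introduction}
\subsection{Motivation}
Kernel ridge regression (KRR) penalizes a global norm, whereas a H\"older class is defined by local conditions. Under integrated loss this mismatch is harmless, and the rate depends on the kernel only through its reproducing kernel Hilbert space (RKHS). Hou and Li~\cite{HL} found that pointwise loss is different. They constructed a wavelet kernel that is minimax at points and in the supremum norm. They also constructed kernels with Sobolev spaces of the same order as RKHS whose population bias loses $d/2$ derivatives. These kernels were designed for the purpose, and the negative examples leave open whether tuning the actual estimator removes the loss. It is natural to ask whether the distinction matters for any Sobolev kernel in use.

We show that it does. Wendland's compactly supported kernels~\cite{Wen} have the same RKHSs as Mat\'ern kernels and give sparse Gram matrices, which has made them a standard substitute. Their local accuracy turns out to depend on a feature that the RKHS does not record: how flat the kernel is where it reaches zero. We compute this dependence exactly for the empirical estimator under random design.

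\subsection{Contributions}
Let $s$ be the smoothness of the target, $m$ the order of the derivative to be estimated, and $\theta$ the exponent in the abstract.
\begin{itemize}
\item We give matching upper and lower bounds for the worst-case pointwise risk as the ridge parameter and the support radius vary.
\item The optimally tuned risk has order $n^{-2(s_*-m)/(2s_*+d)}$ when $s_*>m$. Here $s_*=s-\theta$ for a fixed radius and $s_*=s-s\theta/\nu$ for a tuned radius. For interior uniform loss, $n$ becomes $n/\log n$. No polynomial rate is possible when $s_*\le m$.
\item The generalized Wendland kernel $\phi_{\ell,k}$ is minimax exactly when $\ell\ge k+d$. The original Wendland kernels have $\theta=d/2$ in odd dimension and $\theta=d/2-1$ in even dimension.
\item When $\theta>0$, a polynomial loss occurs under every design density, including the uniform one. For small $s$ the risk at one fixed target is unbounded.
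\end{itemize}

\subsection{Related Works}
\paragraph{Local risks of kernel estimators.}
The minimax benchmarks are due to Stone~\cite{St80,St82}. Fischer and Steinwart~\cite{FS} bound the error of KRR in Sobolev norms. Local bounds for particular kernels or for targets in the RKHS appear in~\cite{YBP,TZ}. The closest work is~\cite{HL}, whose statistical model we adopt. Their periodic counterexample perturbs a Bessel spectrum by Rudin--Shapiro signs. Our starting point is that a compactly supported kernel already has an oscillating spectrum.

\paragraph{Compactly supported kernels.}
That oscillation is known explicitly~\cite{CH,BFFP}. The kernel $\phi_{\ell,k}$ is positive definite when $\ell\ge k+(d+1)/2$. Bevilacqua et al.~\cite{BFFP} show that its Gaussian measure is equivalent to a Mat\'ern one when $\ell>k+d+1/2$ and $d\le3$. Our threshold lies strictly between these two. Porcu et al.~\cite{PZBE} study the screening effect for such kernels. Xiang et al.~\cite{XDGW} prove optimal $L^2$ rates for generalized Wendland KRR with a shrinking support. These results do not give pointwise risks over H\"older balls.

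\paragraph{Stability and focusing.}
For interpolation at $N$ quasi-uniform nodes, Sobolev equivalence bounds the Lebesgue constant by $O(\sqrt N)$~\cite{DMS}. Bounded Lebesgue constants are known for special kernels~\cite{HNW,Bej}. Ward~\cite{Ward} raised the question whether the quotient of a Mat\'ern and a Wendland transform is the transform of a finite measure, and treated $d=1$. Our first lower bound rests on the focusing of a spherical wave at its center, as in the Pinsky phenomenon~\cite{Pin}. Our upper bound uses conjugation by slowly varying weights, a device that goes back to Combes and Thomas~\cite{CT} and is also used in~\cite{HL}.

\section{Problem formulation}
Let $d\ge2$ and $\Omega=[0,1]^d$. The data are $n$ independent copies $(X_i,Y_i)$ of a pair with $Y=f^*(X)+\epsilon$. Write $\FF_s(F)$ for the ball of radius $F>0$ in $B^s_{\infty,\infty}(\Omega)$, defined by restriction from $\RR^d$.

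\begin{assumption}[Design and noise]\label{ass:design}
Fix $0<p_-<1<p_+$ and $\sigma>0$. The covariate has a measurable density with $p_-\le p\le p_+$, and $\EE[e^{t\epsilon}\mid X]\le e^{\sigma^2t^2/2}$ for all real $t$.
\end{assumption}

Let $\mathcal P$ be the set of such laws with $f^*\in\FF_s(F)$. For a function $\phi$ supported in the unit ball, put $K_\rho(x,x')=\phi((x-x')/\rho)$. The KRR estimator is
\begin{equation}\label{eq:krr}
 \widehat f(x)=\mathbf k_x^\top(\mathbf K+n\lambda I)^{-1}\mathbf Y,\qquad\lambda\ge0,
\end{equation}
where $\mathbf K=(K_\rho(X_i,X_j))_{i,j}$, $\mathbf k_x=(K_\rho(x,X_i))_i$ and $\mathbf Y=(Y_i)_i$.

Fix a closed cube $U\subset(0,1)^d$ of positive volume, a point $x_0\in U$, and $0<\rho_0<\dist(U,\partial\Omega)$. Radii range over $(0,\rho_0]$. For a multi-index $\alpha$ of order $m<s$, define
\[
 \Risk_{\rm pt}(\rho,\lambda)=\sup_{P\in\mathcal P}\EE_P|D^\alpha(\widehat f-f^*)(x_0)|^2,\qquad
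 \Risk_U(\rho,\lambda)=\sup_{P\in\mathcal P}\EE_P\sup_U|D^\alpha(\widehat f-f^*)|^2 .
\]
Statements about $(\Risk,N)$ apply both to $(\Risk_{\rm pt},n)$ and to $(\Risk_U,n/\log n)$. Put
\[
 r_N(t)=N^{-2(t-m)/(2t+d)}.
\]
In both cases the minimax risk has order $r_N(s)$~\cite{St80,St82}. We take $n$ sufficiently large throughout.

\section{Kernel setup}
Write $\jb\xi=(1+|\xi|^2)^{1/2}$. A smooth function $a$ is a \emph{symbol of order $r$} if $|D^\iota a(\xi)|\le C_\iota\jb\xi^{r-|\iota|}$ for every multi-index $\iota$.

\begin{assumption}[Origin and edge]\label{ass:kernel}
The function $\phi$ is continuous, radial and supported in the closed unit ball. There are $\nu>d$ and $\beta\ge\nu-(d+1)/2$ such that:
\begin{enumerate}
\item[(i)] $\widehat\phi(\xi)\asymp\jb\xi^{-\nu}$ on $\RR^d$;
\item[(ii)] $\phi=\phi_0+\phi_1$, where $\widehat\phi_0$ is a symbol of order $-\nu$ and $\phi_1(y)=g(y)(1-|y|^2)_+^\beta$, with $g$ smooth, radial and nonzero on the unit sphere.
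\end{enumerate}
The smoothness parameters satisfy $m<s<\nu/2$ and $m<(\nu-d)/2$.
\end{assumption}

Part (i) says that the RKHS is $H^{\nu/2}$. The range of $s$ includes the matched value $s=(\nu-d)/2$ studied in~\cite{HL}. Define
\begin{equation}\label{eq:theta}
 \theta_1=(\nu-1-\beta)_+,\qquad \theta=\max\{\theta_1,\ 2\theta_1-(d-2)/2\}.
\end{equation}
Up to normalization, the generalized Wendland functions are
\[
 \phi_{\ell,k}(y)=\int_{|y|}^1(u^2-|y|^2)^k(1-u)^{\ell-1}\dd u,\qquad |y|\le1.
\]
Wendland's original kernels have integer $k$ and $\ell=\lfloor d/2\rfloor+k+1$.

\begin{proposition}[Examples]\label{prop:examples}
For real $k\ge0$ and $\ell\ge k+(d+1)/2$, the function $\phi_{\ell,k}$ satisfies {\rm(i)} and {\rm(ii)} with $\nu=d+2k+1$ and $\beta=\ell+k$. A Mat\'ern function with spectral exponent $\nu'\in(d,\nu]$, tapered by multiplication with $\phi_{\ell,k}$, satisfies them with exponents $\nu'$ and $\ell+k$.
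\end{proposition}

The verification is in Appendix~\ref{app:examples}.

\section{Exact pointwise and uniform risks}
We parametrize the ridge by a relative bandwidth $h$, and call $b$ the effective bandwidth:
\begin{equation}\label{eq:scales}
 \lambda=\rho^dh^\nu,\qquad b=\rho h .
\end{equation}

\begin{theorem}[Risk for a given ridge and radius]\label{thm:curve}
Under Assumptions~\ref{ass:design} and~\ref{ass:kernel}, there are $h_0,C_0>0$ such that, whenever
\begin{equation}\label{eq:regime}
 0<\rho\le\rho_0,\qquad h\le h_0,\qquad nb^d\ge C_0\log n,
\end{equation}
one has
\begin{equation}\label{eq:curve}
 \Risk_{\rm pt}(\rho,\lambda)\asymp b^{-2m}\Big\{h^{-2\theta}\big(b^{2s}+h^{2\nu}\big)+\frac1{nb^d}\Big\}.
\end{equation}
The same bounds hold for $\Risk_U$, with the last term multiplied by $\log n$ in the upper bound and by $\log(1/b)$ in the lower bound. The constants do not depend on $n$, $\rho$ or $\lambda$.
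\end{theorem}

Parameters outside~\eqref{eq:regime} give no polynomial rate, so the best tuning can be read from~\eqref{eq:curve}.

\begin{theorem}[Optimal tuning]\label{thm:rates}
Suppose Assumptions~\ref{ass:design} and~\ref{ass:kernel} hold.
\begin{enumerate}
\item[(a)] If $\rho\le\rho_0$ is fixed and $s-\theta>m$, then
$\displaystyle\inf_{\lambda\ge0}\Risk(\rho,\lambda)\asymp r_N(s-\theta)$.
\item[(b)] If $s-s\theta/\nu>m$, then
$\displaystyle\inf_{0<\rho\le\rho_0}\ \inf_{\lambda\ge0}\Risk(\rho,\lambda)\asymp r_N(s-s\theta/\nu)$.
\item[(c)] If the inequality on $s$ in {\rm(a)} or {\rm(b)} fails, the corresponding infimum is at least $c(\log n)^{-2}$.
\item[(d)] Some ridge sequence attains the minimax rate with radii $\rho_n\le\rho_0$ if and only if
\[
 \beta\ge\nu-1\qquad\text{and}\qquad\rho_n\gtrsim N^{-(1-s/\nu)/(2s+d)}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Wendland kernels]\label{cor:wendland}
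KRR with $\phi_{\ell,k}$ can be tuned to the minimax pointwise or uniform rate if and only if $\ell\ge k+d$. For the original Wendland kernels, $\theta=d/2$ if $d$ is odd and $\theta=d/2-1$ if $d$ is even. They are minimax for $d=2$ and for no $d\ge3$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:examples} gives $\theta_1=(k+d-\ell)_+$, which is $\lceil d/2\rceil-1$ for the original kernels. Apply~\eqref{eq:theta} and Theorem~\ref{thm:rates}.
\end{proof}

For example, take $d=3$, $m=0$, and two kernels whose RKHS is $H^3$. For $s=2$ their optimally tuned pointwise risks are as follows.
\begin{center}
\begin{tabular}{lccc}
kernel & fixed radius & tuned radius & minimax rate\\\hline
$(1-r)_+^4(4r+1)$ (Wendland's $C^2$ kernel) & $n^{-1/4}$ & $n^{-1/2}$ & $n^{-4/7}$\\
$(1-r)_+^5(5r+1)$ & $n^{-4/7}$ & $n^{-4/7}$ & $n^{-4/7}$
\end{tabular}
\end{center}
At the matched smoothness $s=3/2$ and a fixed radius, the first kernel has the minimax $L^2$ risk $n^{-1/2}$ by~\cite{HL}, and no polynomial pointwise rate for any ridge sequence.

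\begin{remark}[The two exponents]
The proof splits the weights of the estimator into three parts. A bump at the evaluation point has bounded mass. An oscillating echo on the sphere of radius $\rho$ has mass $O(h^{-\theta_1})$. Irregularities of the design on that sphere scatter the echo into a diffuse third part, which accounts for the second exponent in~\eqref{eq:theta}.
\end{remark}

\section{Suboptimality under every design}
The exponent $\theta_1$ does not require a worst-case density.

\begin{theorem}[Lower bounds for a given density]\label{thm:every}
Suppose Assumption~\ref{ass:kernel} holds. Fix $\rho\le\rho_0$, any design density with $p_-\le p\le p_+$, and $N(0,\sigma^2)$ noise.
\begin{enumerate}
\item[(a)] If $s-m>\theta_1$, then
\[
 \inf_{\lambda\ge0}\ \sup_{f^*\in\FF_s(F)}\EE|D^\alpha(\widehat f-f^*)(x_0)|^2\gtrsim r_n(s-\theta_1).
\]
\item[(b)] If $s-m<\theta_1$, $\lambda_n\to0$ and $n\lambda_n^{d/\nu}/\log n\to\infty$, then a single $f^*\in\FF_s(F)$ has
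\[
 \limsup_{n\to\infty}\EE|D^\alpha(\widehat f-f^*)(x_0)|^2=\infty.
\]
\end{enumerate}
\end{theorem}

When $\theta=\theta_1$, as for Wendland's kernels in even dimension, part (a) and Theorem~\ref{thm:rates} give the exact rate for each density. Part (b) covers the usual choice $\lambda_n\asymp1/n$.

\begin{remark}[Scope]
Tuning is deterministic, although it may depend on all parameters of the model. We evaluate only at points whose kernel support lies inside $\Omega$. The lower bounds apply a fortiori to the supremum over $\Omega$, but we prove no upper bound near $\partial\Omega$. When $\theta>\theta_1$, the least favorable density depends on the tuning, and we do not determine the exact rate for a given smooth density.
\end{remark}

\appendix
\section{Rescaling and resolvent estimates}
In the appendices $\tau=\nu/2$, $M>2\nu$ is a fixed even integer, and $\gamma=(d-1)/2-\theta_1$. Thus
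\begin{equation}\label{eq:gamma}
 0\le\gamma\le\tfrac{d-1}2,\qquad
 \beta+\tfrac{d+1}2\ge\nu+\gamma,\qquad
 \theta=\max\{\tfrac{d-1}2-\gamma,\ \tfrac d2-2\gamma\}\le\theta_1+\tfrac12 .
\end{equation}
Unless stated otherwise, $h$ is sufficiently small. Constants are independent of $h$, $\rho$, the design and the evaluation point.

\subsection{The rescaled problem}
Fix $x\in U$ and pass to the variable $y=(\,\cdot-x)/\rho$. The domain becomes a cube $O$ of side at least one. It contains $B(0,1+4r_0)$ for a fixed $r_0>0$, and $\dist(0,O^c)\gtrsim1/\rho$. Let $S$ be the unit sphere. A \emph{density} now means a function on $O$ with mean one and values in $[p_-,p_+]$, which we identify with the measure $p\mathbf 1_O\dd y$. If $\widetilde X_i=(X_i-x)/\rho$, the measure $\mu_n=(n\rho^d)^{-1}\sum_i\delta_{\widetilde X_i}$ has the rescaled design density as its mean.

Let $A$ be the Fourier multiplier $1/\widehat\phi$, so that $\ip{Au}u$ is the squared RKHS norm on $\RR^d$. For a finite measure $\mu\ge0$ on $O$, define
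\[
 R_\mu=(\mu+h^\nu A)^{-1}:H^{-\tau}\to H^\tau,\qquad \ip{z_\alpha}f=h^mD^\alpha f(0),
\]
\begin{equation}\label{eq:Gv}
 G_\mu=R_\mu z_\alpha,\qquad v_\mu=z_\alpha-G_\mu\mu=h^\nu AG_\mu .
\end{equation}
By~\eqref{eq:scales} and the normal equation, the rescaled estimator is $R_{\mu_n}$ applied to $(n\rho^d)^{-1}\sum_iY_i\delta_{\widetilde X_i}$. With $f=f^*(x+\rho\,\cdot)$, symmetry of $R_{\mu_n}$ gives
\begin{equation}\label{eq:error}
 b^mD^\alpha(\widehat f-f^*)(x)=-\ip{v_{\mu_n}}f+\frac1{n\rho^d}\sum_iG_{\mu_n}(\widetilde X_i)\epsilon_i .
\end{equation}

\subsection{Norms and regular designs}
On $H^\tau(\RR^d)$ and its dual we use
\[
 \norm u_h^2=\norm u_2^2+h^\nu\norm u_{H^\tau}^2,\qquad
 \norm u_V^2=\norm u_{L^2(O)}^2+h^\nu\norm u_{H^\tau}^2,\qquad
 \norm z_-=h^{-\tau}\norm z_{H^{-\tau}}.
\]
The norms dual to the first two satisfy $\norm z_{h^*}\le\norm z_{V^*}\le\norm z_-$. For any norm, put $\norm u^\sharp=\sum_{|\iota|\le M}\norm{y^\iota u}$. For test functions put
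\[
 [f]_t=\max_{|\iota|\le M}t^{|\iota|}\norm{D^\iota f}_\infty .
\]
Multiplication by $f$ has norm $O([f]_h)$ for $\norm\cdot_h$ and $\norm\cdot_{h^*}$. By Stein's extension theorem, every $u$ agrees on $O$ with some $\widetilde u$ satisfying $\norm{\widetilde u}_h\lesssim\norm u_V$. Hence $\norm z_{V^*}\lesssim\norm z_{h^*}$ whenever $\ip zu$ depends only on $u|_O$.

Let $\kappa=\frac12\min\{\tau-d/2,1\}$. For a cube $Q$ of the grid of side $h$, let $u^*_Q$ be the sum of $\sup_{3Q}|u|$ and $h^\kappa$ times the $\kappa$-H\"older seminorm of $u$ on $3Q$. Local Sobolev embedding and scaling give
\begin{equation}\label{eq:local}
 h^d\sum_Q(u_Q^*)^2\lesssim\norm u_h^2 .
\end{equation}

Two measures on $O$ are \emph{$\varepsilon$-close} if
\[
 \Big|\int uw\dd(\mu-\mu')\Big|\le\varepsilon\norm u_h\norm w_h\qquad\text{for all }u,w\in H^\tau.
\]
By extension, the bound $C\varepsilon\norm u_V\norm w_V$ then holds too. A measure $\mu\ge0$ is \emph{regular} if it is $\varepsilon_0$-close to a density, where $\varepsilon_0$ is a small fixed constant.

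\begin{lemma}[Regular designs]\label{lem:design}
\begin{enumerate}
\item[(a)] For regular $\mu$, $\norm u_{L^2(\mu)}\lesssim\norm u_V$, $\norm{R_\mu z}_V\lesssim\norm z_{V^*}$ and $\norm{R_\mu z}^\sharp_V\lesssim\norm z^\sharp_{V^*}$.
\item[(b)] Cut $O$ into cubes $I$ of side in $[\varepsilon h/2,\varepsilon h]$, where $\varepsilon\le1$. If $\mu,\mu'\ge0$ satisfy $\mu'(I)\lesssim|I|$ and $|\mu(I)-\mu'(I)|\le\varepsilon|I|$ for all $I$, then they are $C\varepsilon^\kappa$-close.
\item[(c)] Given $\varepsilon,C'>0$, if $C_0$ is large and $nb^d\ge C_0\log n$, then $\mu_n$ is $\varepsilon$-close to its mean with probability at least $1-n^{-C'}$. This event does not depend on $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $\varepsilon_0$, the quadratic form of $\mu+h^\nu A$ is comparable to $\norm u_V^2$. This gives the first two bounds in (a). Conjugating this operator by $e^{i\zeta\cdot y}$ replaces $A(\xi)$ by $A(\xi-\zeta)$. All derivatives of $A$ are $O(\jb\xi^\nu)$ by Lemma~\ref{lem:mult} below. The conjugated operator $V\to V^*$ and its inverse are therefore smooth in $\zeta$, with uniformly bounded derivatives at zero. Differentiating $e^{i\zeta\cdot y}R_\mu z$ there gives the third bound.

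For (b), replace $uw$ on each $I$ by one of its values. The total error is $O(\varepsilon^\kappa h^d\sum_Qu^*_Qw^*_Q)$, and~\eqref{eq:local} applies. Part (c) follows from (b), Bernstein's inequality for the cell counts, and a union bound over $O_\varepsilon(b^{-d})$ cells.
\end{proof}

\subsection{The precision operator}
Let $\MM^r$ be the class of multipliers whose derivatives of all orders, including order zero, are $O(\jb\xi^r)$. Commuting a multiplier with $y_j$ differentiates it. Plancherel's theorem therefore gives, for $B\in\MM^{\nu-r}$ and $r\ge0$,
\begin{equation}\label{eq:gain}
 \norm{h^\nu Bu}_{h^*}\lesssim h^{\min(r,\nu)}\norm u_h,\qquad
 \norm{h^\nu Bu}^\sharp_-\lesssim h^{\min(r,\tau)}\norm u_h^\sharp .
\end{equation}
Let $(\Pi_j)_{j\ge0}$ be inhomogeneous Littlewood--Paley blocks, and put $\varrho(y)=|y|^2-1$.

\begin{lemma}[Expansion of $A$]\label{lem:mult}
One has $A=A_0-A_1+A_2\in\MM^\nu$, where $A_0\asymp\jb\xi^\nu$ is a symbol of order $\nu$ and
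\[
 A_1\in\MM^{\nu-\gamma},\qquad(\Delta_\xi+1)A_1\in\MM^{\nu-\gamma-1},\qquad A_2\in\MM^{\nu-2\gamma}.
\]
For $0<t\le1$,
\begin{equation}\label{eq:sup}
 \norm{A_0f}_\infty\lesssim t^{-\nu}[f]_t,\qquad
 \norm{A_1f}_\infty\lesssim t^{-\nu-\theta_1}[f]_t,\qquad
 \norm{Af}_\infty\lesssim[f]_1 .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)=1$ and $\widehat\chi\ge0$. Then $\widehat{\chi\phi}\gtrsim\jb\xi^{-\nu}$, the function $\chi\phi_1$ is smooth, and $\widehat{\chi\phi_0}-\widehat\phi_0=O(\jb\xi^{-\nu-1})$. So $\widehat\phi_0\gtrsim\jb\xi^{-\nu}$ for large $\xi$. Adding a radial $C_c^\infty$ function to $\widehat\phi_0$ gives a symbol $a\asymp\jb\xi^{-\nu}$. Put $w=\widehat\phi-a$ and
\[
 A_0=1/a,\qquad A_1=wA_0^2,\qquad A_2=w^2A_0^2A .
\]
The transform of $(1-|y|^2)_+^\beta$ is $c|\xi|^{-d/2-\beta}J_{d/2+\beta}(|\xi|)=O(\jb\xi^{-\beta-(d+1)/2})$. This bound survives multiplication by a smooth function of $y$, and multiplication by $\varrho$ raises $\beta$ by one. By~\eqref{eq:gamma}, $w\in\MM^{-\nu-\gamma}$ and $(\Delta_\xi+1)w\in\MM^{-\nu-\gamma-1}$. Leibniz's rule gives the stated classes.

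Let $k_j$ be the convolution kernel of $A_1\Pi_j$. The two conditions on $A_1$ give
\[
 \norm{\jb y^d\jb{2^j\varrho}k_j}_2\lesssim2^{j(\nu-\gamma+d/2)}.
\]
Since $\norm{\jb y^{-d}\jb{2^j\varrho}^{-1}}_2\lesssim2^{-j/2}$, we get $\norm{k_j}_1\lesssim2^{j(\nu+\theta_1)}$. With the weights $\jb{2^jy}^d$ and $\jb y^d$, the same argument bounds the kernels of $A_0\Pi_j$ and $A\Pi_j$ in $L^1$ by $C2^{j\nu}$ and $C2^{j(\nu+d/2)}$. Sum these bounds against $\norm{\Pi_jf}_\infty\lesssim\min\{1,(2^jt)^{-M}\}[f]_t$ to obtain~\eqref{eq:sup}.
\end{proof}

\subsection{A weighted inverse}
For regular $\mu$, let $\widetilde R=(\mu+\mathbf 1_{O^c}+h^\nu A_0)^{-1}$. Define
\[
 \omega_0(y)=\jb{y/(L_0h)}^d,\qquad\omega_1(y)=\jb{\varrho(y)/(L_0h)}.
\]

\begin{lemma}[Localization without the edge]\label{lem:weight}
For a large fixed $L_0$ and $h\le1/L_0$, one has $\norm{\omega_i\widetilde Rz}_h\lesssim\norm{\omega_iz}_{h^*}$ for $i=0,1$.
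\end{lemma}
\begin{proof}
The quadratic form of $\widetilde R^{-1}$ is comparable to $\norm u_h^2$, and $\mu+\mathbf 1_{O^c}$ commutes with $\omega=\omega_i$. Use $h$ as the unit of length. Then $h^\nu A_0$ becomes a multiplier $B$ with $|D^\iota B(\xi)|\lesssim(h+|\xi|)^{\nu-|\iota|}$. By a Neumann series, it suffices to prove
\[
 \norm{\omega B\omega^{-1}-B}_{H^\tau\to H^{-\tau}}\lesssim1/L_0 .
\]
In these units, with constants independent of $L_0$,
\[
 \omega(y)\lesssim\omega(y')\jb{(y-y')/L_0}^d,\qquad|D^\iota\omega^{\pm1}|\lesssim L_0^{-|\iota|}\omega^{\pm1}.
\]
For $\omega_1$ this uses $d\ge2$ and $L_0h\le1$. In particular, $|\omega(y)/\omega(y')-1|\lesssim L_0^{-1}\jb{y-y'}^d$.

A dyadic decomposition down to frequency $h$ bounds the kernel of $B\Pi_0$ by $C\jb y^{-d-\nu}$. Since $\nu>d$, Schur's test handles this block. For the other blocks use Taylor's formula,
\[
 \frac{\omega(y)}{\omega(y')}-1=\sum_{1\le|\iota|<M}c_\iota(y)(y-y')^\iota+O\big(L_0^{-1}|y-y'|^M\jb{y-y'}^d\big),
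\]
in which each $c_\iota$ and its derivatives are $O(1/L_0)$. A polynomial term yields $c_\iota$ times a derivative of the symbol $B(1-\Pi_0)$, and so has norm $O(1/L_0)$ from $H^\tau$ to $H^{-\tau}$. For $j\ge1$ the kernel of $B\Pi_j$ is $O(2^{j(d+\nu)}\jb{2^jy}^{-q})$ for every $q$. The remainder thus has Schur norm $O(L_0^{-1}2^{j(\nu-M)})$ on block $j$, which is summable.
\end{proof}

\section{Proofs for the upper bound on the bias}
Let $B_*$ be the closed ball of radius $1+3r_0$ about the origin. A \emph{unit source} is a sum $z=z_0+z_1+z_2$, with $z_0,z_1$ supported in $B_*$ and $z_2$ supported in $O$, such that
\[
 \norm{\omega_0z_0}_{h^*}\le h^{-d/2},\qquad
 \norm{\omega_1z_1}_{h^*}\le h^{\gamma-d/2},\qquad
 \norm{z_2}^\sharp_{V^*}\le h^{-\theta}.
\]
Since $m<\tau-d/2$, Sobolev embedding shows that $z_\alpha$ is a bounded multiple of a unit source.

\begin{proposition}[Three-part decomposition]\label{prop:three}
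Let $\mu$ be regular and $z$ a unit source. Then $u=R_\mu z$ equals $u_0+u_1+u_2$, where $u_0,u_1$ are supported in $B_*$ and
\begin{equation}\label{eq:three}
 \norm{\omega_0u_0}_h\lesssim h^{-d/2},\qquad
 \norm{\omega_1u_1}_h\lesssim h^{\gamma-d/2},\qquad
 \norm{u_2}^\sharp_V\lesssim h^{-\theta}.
\end{equation}
In both $L^1(\mu)$ and $L^1(O)$ the three parts have norms $O(1)$, $O(h^{-\theta_1})$ and $O(h^{-\theta})$. Moreover,
\begin{equation}\label{eq:pair}
 h^\nu\norm u_{L^1(O^c)}\lesssim h^{-\theta}b^\tau,\qquad
 |\ip{h^\nu Au}f|\lesssim h^{-\theta}(h/t)^\tau[f]_t\quad(h\le t\le1).
\end{equation}
\end{proposition}
\begin{proof}
Fix a smooth cutoff $\chi$ supported in $B_*$ and equal to one on $B(0,1+2r_0)$. Define
\[
 \widetilde u_0=\widetilde Rz_0,\quad u_0=\chi\widetilde u_0,\quad e=h^\nu A_1u_0,\quad
 \widetilde u_1=\widetilde R(z_1+e),\quad u_1=\chi\widetilde u_1 .
\]

\emph{The bump and the echo.}
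Lemma~\ref{lem:weight} gives the bound on $u_0$. It follows that $\norm{u_0}_h^\sharp\lesssim h^{-d/2}$ and $\norm{y^\iota u_0}_h^\sharp\lesssim h^{1-d/2}$ for $|\iota|=1,2$. The identity $\varrho(y)=\varrho(y-y')+2(y-y')\cdot y'+|y'|^2$ and Lemma~\ref{lem:mult} give
\[
 \varrho A_1=A_1'+\sum_jA_{1,j}\,y_j+A_1|y|^2,\qquad A_1'\in\MM^{\nu-\gamma-1},\quad A_{1,j}\in\MM^{\nu-\gamma}.
\]
Since $\gamma+1<\nu$ and $\gamma+\frac12<\tau$, \eqref{eq:gain} yields
\[
 \norm e_{h^*}\lesssim h^{\gamma-d/2},\qquad
 \norm{\varrho e}_{h^*}\lesssim h^{\gamma+1-d/2},\qquad
 \norm{\varrho e}_-^\sharp\lesssim h^{\gamma+1/2-d/2}=h^{-\theta_1}.
\]
Write $\jb t=\jb t^{-1}+(t/\jb t)\,t$ with $t=\varrho/(L_0h)$. The first two bounds then give $\norm{\omega_1e}_{h^*}\lesssim h^{\gamma-d/2}$, and Lemma~\ref{lem:weight} gives the bound on $u_1$.

\emph{The remainder.}
Because $\chi$ is supported in $O$,
\begin{align*}
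 (\mu+h^\nu A)(u_0+u_1)-z_0-z_1
 ={}&-(1-\chi)(z_0+z_1+e)+h^\nu[A_0,\chi](\widetilde u_0+\widetilde u_1)\\
 &+h^\nu A_2u_0+h^\nu(A-A_0)u_1 .
\end{align*}
We bound each term in $\norm\cdot^\sharp_{V^*}$.
\begin{itemize}
\item We have $[(1-\chi)/\omega_0]_h\lesssim h^d$ and $[(1-\chi)/\omega_1]_h\lesssim h$. As $z_0,z_1$ are supported in $B_*$, their terms are $O(h^{d/2})$ and $O(h^{1/2-\theta_1})$.
\item All derivatives of $(1-\chi)/\varrho$ are bounded, so $(1-\chi)e$ is $O(h^{-\theta_1})$.
\item Each $y^\iota[A_0,\chi]$ is a pseudodifferential operator of order $\nu-1$. Since $\tau>1$, the term with $\widetilde u_1$ is at most $Ch^\tau\norm{\widetilde u_1}_{H^{\tau-1}}\lesssim h\norm{\widetilde u_1}_h\lesssim h^{1/2-\theta_1}$.
\item Let $\chi'\in C_c^\infty(B(0,1))$ equal one near the origin. The operators $y^\iota[A_0,\chi]\chi'=y^\iota(1-\chi)A_0\chi'$ are bounded on $L^2$, and $\norm{(1-\chi')\widetilde u_0}_h\lesssim h^{d/2}$. So the term with $\widetilde u_0$ is $O(h^{\tau-d/2}+h^{d/2})$.
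\item By~\eqref{eq:gain}, the last two terms are $O(h^{\min(2\gamma,\tau)-d/2})$ and $O(h^{2\gamma-d/2})$, even in $\norm\cdot_-^\sharp$.
\end{itemize}
All of these are $O(h^{-\theta})$ by~\eqref{eq:gamma}. Lemma~\ref{lem:design}(a) now bounds $u_2=u-u_0-u_1$.

\emph{Consequences.}
The $L^1$ bounds follow from Cauchy--Schwarz, because
\[
 \norm{\omega_0^{-1}}_h\lesssim h^{d/2},\qquad\norm{\chi\omega_1^{-1}}_h\lesssim h^{1/2},\qquad\norm{\jb y^{-M}}_h\lesssim1 .
\]
Outside $O$ we have $u=u_2$. Also $\norm{\jb y^Mu_2}_2\lesssim h^{-\tau-\theta}$ and $\norm{\jb y^{-M}}_{L^2(O^c)}\lesssim\rho^\tau$. This is the first bound in~\eqref{eq:pair}. For the second, write
\[
 h^\nu Au=h^\nu A_0(u_0+u_1)-h^\nu A_1u_0+h^\nu\{A_2u_0+(A-A_0)u_1+Au_2\}.
\]
The last term is $O(h^{-\theta})$ in $\norm\cdot^\sharp_-$, and $h^\tau\norm{\jb y^{-M}f}_{H^\tau}\lesssim(h/t)^\tau[f]_t$. By~\eqref{eq:sup} and the $L^1$ bounds, the first two terms contribute at most $Ch^{-\theta_1}(h/t)^\nu[f]_t$.
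\end{proof}

The proposition can be iterated. Indeed, by~\eqref{eq:three},
\begin{equation}\label{eq:closure}
 \text{if a signed measure $\mu'$ is $\varepsilon$-close to zero, then $u\mu'$ is $C\varepsilon$ times a unit source.}
\end{equation}
Suppose $\mu$ is $\varepsilon$-close to a density $p$, with $\varepsilon\le\varepsilon_0$. Since $G_\mu-G_p=-R_\mu((\mu-p)G_p)$, we obtain
\begin{equation}\label{eq:stable}
 \norm{G_\mu-G_p}_{L^1(O)}\lesssim\varepsilon h^{-\theta},\qquad
 |\ip{v_\mu-v_p}f|\lesssim\varepsilon h^{-\theta}[f]_h .
\end{equation}

\begin{proposition}[Bias from above]\label{prop:upper}
If $\mu$ is regular, $f^*\in\FF_s(F)$ and $f=f^*(x+\rho\,\cdot)$, then $|\ip{v_\mu}f|\lesssim h^{-\theta}(b^s+h^\nu)$.
\end{proposition}
\begin{proof}
Extend $f^*$ to $\RR^d$. Then $[\Pi_0f]_1\lesssim1$, and $[\Pi_jf]_{2^{-j}}\lesssim(\rho2^{-j})^s$ for $j\ge1$. By~\eqref{eq:sup} and Proposition~\ref{prop:three},
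\[
 |\ip{v_\mu}{\Pi_0f}|\le h^\nu\norm{G_\mu}_{L^1(\RR^d)}\norm{A\Pi_0f}_\infty\lesssim h^{-\theta}(h^\nu+b^\tau).
\]
By~\eqref{eq:pair} and $s<\tau$, the blocks with $h\le2^{-j}<1$ contribute at most
\[
 Ch^{-\theta}\sum_j(2^jh)^\tau(\rho2^{-j})^s\lesssim h^{-\theta}b^s .
\]
Since $m<s$, the sum $f'$ of the remaining blocks has $\norm{f'}_\infty+h^m\norm{D^\alpha f'}_\infty\lesssim b^s$. For it use $v_\mu=z_\alpha-G_\mu\mu$ and $\norm{G_\mu}_{L^1(\mu)}\lesssim h^{-\theta}$.
\end{proof}

\section{Proofs for the lower bounds}
Fix $\varphi\in C_c^\infty(B(0,1))$ with $D^\alpha\varphi(0)=1$.

\begin{lemma}[Size of the weights]\label{lem:noise}
For regular $\mu$, $\norm{G_\mu}_{L^2(\mu)}\asymp h^{-d/2}$ and $\norm{G_\mu}_{L^1(\mu)}\gtrsim1$. If $G_\mu'$ is defined like $G_\mu$ for evaluation at a point $y'\in O$ with $|y'|\ge Ch$, then $\norm{G_\mu-G'_\mu}_{L^2(\mu)}\gtrsim h^{-d/2}$.
\end{lemma}
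\begin{proof}
Let $G$ be $G_\mu$ or $G_\mu-G'_\mu$. Lemma~\ref{lem:design}(a) gives $\norm G_V\lesssim h^{-d/2}$. Test the equation for $G$ against $f=\varphi(\cdot/(Lh))$, with $Lh\le1$ and, in the second case, $Lh\le|y'|$:
\[
 L^{-m}=\int Gf\dd\mu+h^\nu\ip{AG}f=\int Gf\dd\mu+O(L^{d/2-\tau}).
\]
Since $m<\tau-d/2$, a large fixed $L$ gives $\int Gf\dd\mu\gtrsim1$. Now use $\norm f_{L^2(\mu)}\lesssim h^{d/2}$ and $\norm f_\infty\lesssim1$.
\end{proof}

The bias will be tested at a finer scale $\delta=h/L$, with $L$ a large constant. Write $\norm\cdot_\delta$ for $\norm\cdot_h$ with $\delta$ in place of $h$. Suppose $\theta_1>0$. Let $\widetilde\psi\in C_c^\infty$ satisfy $|D^\iota\widetilde\psi|\le C_\iota\delta^{-|\iota|}$ and have support of volume $O(W)$. Then $\psi=(\delta^2\Delta)^M\widetilde\psi$ satisfies
\begin{equation}\label{eq:wave}
\begin{gathered}
 [\phi_0*\psi]_\delta\lesssim\delta^\nu,\qquad
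 \norm{\phi_0*\psi}_\delta\lesssim\delta^\nu W^{1/2},\\
 \norm{\phi_1*\psi}_\delta\lesssim\delta^{\beta+(d+1)/2}W^{1/2},\qquad
 \norm\psi_{H^{-\tau}}\lesssim\delta^\tau W^{1/2}.
\end{gathered}
\end{equation}
The first bound is proved like the first bound in~\eqref{eq:sup}, since $|\xi|^{2M}\widehat\phi_0$ is a symbol of positive order. The others follow from Plancherel's theorem and the inequality $(\delta|\xi|)^{2M}\jb\xi^{-r}\le\delta^r\jb{\delta\xi}^{2M}$ for $0\le r\le2M$.

\subsection{Focusing under every design}
\begin{proposition}[Focusing]\label{prop:focus}
There is $\varepsilon_1>0$ with the following property. For every density $p$ and small $h$, some $f$ with $[f]_h\lesssim1$ satisfies $|\ip{v_\mu}f|\gtrsim h^{-\theta_1}$ for all $\mu\ge0$ that are $\varepsilon_1$-close to $p$. If $\theta_1>0$, then $f$ is supported within distance $h$ of $S$.
\end{proposition}
\begin{proof}
Write $G=G_\mu$ and $v=v_\mu$. We take $\varepsilon_1\le\min\{\varepsilon_0,L^{-\nu}\}$, so that $\norm q_{L^2(\mu)}\lesssim\norm q_\delta$ uniformly in $L$. If $\theta_1=0$, the function $f=\varphi(\cdot/\delta)$ gives $\ip vf\ge L^m-CL^{-d/2}$, which suffices.

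Let $\theta_1=\nu-1-\beta>0$. Since $(-t)_+^\beta$ is not a polynomial on $(-1,1)$, some $\zeta\in C_c^\infty(-1,1)$ has $\int(-t)_+^\beta\zeta^{(2M+m)}(t)\dd t\ne0$. With $t=(|y|-1)/\delta$, put
\[
 \psi=(\delta^2\Delta)^M\{\zeta(t)(y/|y|)^\alpha\},\qquad q_i=h^{-\nu}\phi_i*\psi,\qquad
 a=h^{-\nu}\delta^{\beta+1}=L^{-\beta-1}h^{-\theta_1}.
\]
On the support of $\psi$,
\[
 \delta^mD^\alpha\psi=\zeta^{(2M+m)}(t)(y/|y|)^{2\alpha}+O(\delta),\qquad
 \phi_1=g|_S\,(2\delta)^\beta\{(-t)_+^\beta+O(\delta)\}.
\]
Integration in polar coordinates gives $|\int\phi_1D^\alpha\psi|\gtrsim\delta^{\beta+1-m}$, so $|\ip{z_\alpha}{q_1}|\ge ca$. By~\eqref{eq:wave} with $W=\delta$,
\[
 \Big|\int Gq_1\dd\mu\Big|\lesssim h^{-d/2}a\delta^{d/2}=L^{-d/2}a .
\]
For $q_0$, decompose $G$ by Proposition~\ref{prop:three}. We have $\norm{u_0}_{L^1(\mu)}\lesssim1$, and $\norm{u_1+u_2}_V\lesssim h^{-\theta_1-1/2}$ by~\eqref{eq:gamma}. Hence
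\[
 |\ip v{q_0}|\le C_L+Ch^{-\theta_1-1/2}L^{-\nu}\delta^{1/2}\le C_L+CL^{-1/2}a .
\]
By~\eqref{eq:Gv}, $\int G\psi\dd y=\ip v{q_0+q_1}$. Fixing $L$ large therefore gives $|\int G\psi\dd y|\gtrsim h^{-\theta_1}$.

It remains to replace $\mathrm dy$ by $\mu$. Let $\chi_S$ be a fixed smooth cutoff, equal to one near $S$ and supported in $B_*\setminus\{0\}$. By~\eqref{eq:three},
\begin{equation}\label{eq:far}
 \norm{\chi_SG}_h\lesssim h^{-\theta_1-1/2}.
\end{equation}
Cut $O$ into cubes $I$ as in Lemma~\ref{lem:design}(b). On each $I$, let $\pi$ be the multiple of a fixed rescaled nonnegative bump for which $\int_I\pi p=|I|$. Then $[\pi]_h\le C_\varepsilon$, and $\pi p$ is $C\varepsilon^\kappa$-close to the uniform density. Put $f=\pi\psi$, so that $\ip vf=-\int G\pi\psi\dd\mu$. Since $\norm\psi_h\lesssim h^{1/2}$,
\[
 \Big|\ip vf+\int G\psi\dd y\Big|\le(C\varepsilon^\kappa+C_\varepsilon\varepsilon_1)h^{-\theta_1}.
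\]
Choose $\varepsilon$ small, and then $\varepsilon_1$.
\end{proof}

\subsection{Scattering by a rough design}
\begin{proposition}[Scattering]\label{prop:scatter}
For small $h$ there are a density $p$ and a function $f$ with $[f]_h\lesssim1$ and $|\ip{v_p}f|\gtrsim h^{-\theta}$. One has $|p-1|\le\frac12\min\{1-p_-,p_+-1\}$. If $\theta=\theta_1$ then $p=1$. Otherwise $|p-1|\lesssim h$ outside an $O(h)$-neighborhood of $S$.
\end{proposition}
\begin{proof}
If $\theta=\theta_1$, use Proposition~\ref{prop:focus}. Suppose $\theta>\theta_1$. Then $\theta_1=\nu-1-\beta>0$ and $\theta=2\theta_1-(d-2)/2$. Let $G=G_1$ belong to the uniform density, and put $H=h^{-\theta_1-1}$.

\emph{Step 1: the echo is large at many points.}
Consider the $O(h^{1-d})$ grid cubes within distance $h$ of $S$. Proposition~\ref{prop:focus}, \eqref{eq:local} and~\eqref{eq:far} give
\[
 \sum_Q\sup_Q|G|\gtrsim h^{1-d}H,\qquad\sum_Q(G^*_Q)^2\lesssim h^{1-d}H^2 .
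\]
For small $c$ and large $C$, the cubes with $\sup_Q|G|<cH$ or $G_Q^*>CH$ contribute at most half of the first sum. At least $c'h^{1-d}$ cubes remain. By H\"older continuity and thinning, there are $J\asymp h^{1-d}$ points $y_j$, which are $h$-separated and within $O(h)$ of $S$, such that $|G|\gtrsim H$ on each ball $B(y_j,c''h)$. We may take $c''<1/2$.

\emph{Step 2: a source at these points radiates diffusely.}
Let $\delta=h/L$ for a new constant $L\ge1/c''$. The implied constants are independent of $L$ until it is fixed. Take a nonzero radial $\widetilde\vartheta\in C_c^\infty(B(0,1))$, and put $\vartheta=\Delta^M\widetilde\vartheta$ and $\vartheta_\delta=\delta^{-d}\vartheta(\cdot/\delta)$. For signs $\varsigma_j$, define
\[
 z=H\sum_j\varsigma_j\vartheta((\cdot-y_j)/\delta),\qquad w=\vartheta_\delta*\vartheta_\delta*\phi_1 .
\]
On the sphere $|y|=1-\delta t$, the function $\delta^{-\beta}w$ converges as $\delta\to0$, locally uniformly in $t$. The limit is a nonzero multiple of the convolution of $t_+^\beta$ with the one-dimensional marginal of $\vartheta*\vartheta$. Its Laplace transform is not identically zero. Hence $|w|\gtrsim\delta^\beta$ on a spherical shell $\Sigma$ of thickness comparable to $\delta$, lying within $O(\delta)$ of $S$.

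Let $D=\{\frac14\le|y|\le\frac12\}$ and $\mathsf n(y)=\#\{j:y\in y_j+\Sigma\}$. Each shell $y_j+\Sigma$ passes within $O(h)$ of the origin, so $\int_D\mathsf n\gtrsim J\delta$. For $y\in D$ the spheres $S$ and $y+S$ meet transversally, uniformly in $y$. Their $O(h)$-neighborhoods thus intersect in volume $O(h^2)$, and $\mathsf n(y)\lesssim h^{2-d}$. Consequently
\[
 \int_D\mathsf n^{1/2}\gtrsim J\delta h^{d/2-1}\asymp L^{-1/2}(J\delta)^{1/2}.
\]
Now $\vartheta_\delta*\phi_1*z=H\delta^d\sum_j\varsigma_jw(\cdot-y_j)$. By Khintchine's inequality, some choice of signs gives
\[
 \int_D|\vartheta_\delta*\phi_1*z|\gtrsim L^{-1/2}T,\qquad T:=HJ^{1/2}\delta^{d+\beta+1/2}.
\]
The left side equals $\ip z{\phi_1*\Psi}$ for $\Psi=\vartheta_\delta*\{\mathbf 1_D\sign(\vartheta_\delta*\phi_1*z)\}$.

\emph{Step 3: a density that produces this source.}
Put $p=1+\varepsilon z/G-c_h$, where $c_h=O(h)$ makes the mean equal to one. By Step 1, $z/G$ is bounded, so $p$ has the stated properties for a small fixed $\varepsilon$. Let $u=R_pz$ and $v=z-pu=h^\nu Au$. Apply~\eqref{eq:wave} to $z/H$ with $W=J\delta^d$, and to $\Psi$ with $W=1$. This gives
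\[
 \norm u_V\lesssim\norm z_-\lesssim L^{-\tau}H(J\delta^d)^{1/2},\qquad
 \Big|\int_Opu\,(\phi_1*\Psi)\Big|\lesssim L^{-\tau}T .
\]
Since $\tau>1/2$, we can fix $L$ so large that $|\ip v{\phi_1*\Psi}|\gtrsim T$.

Set $f=\Psi/(1-c_h)+h^{-\nu}\phi_0*\Psi$. By~\eqref{eq:wave}, $[f]_h\lesssim1$. On the support of $\Psi$ we have $z=0$ and $p=1-c_h$. Therefore
\[
 \ip v{\Psi/(1-c_h)}=-\int u\Psi=-h^{-\nu}\ip v{\phi*\Psi},
\]
and so
\[
 |\ip vf|=h^{-\nu}|\ip v{\phi_1*\Psi}|\gtrsim h^{-\nu}T\asymp h^{-2\theta_1+(d-2)/2}=h^{-\theta}.
\]
Finally, $G_p-G=-R_p((p-1)G\mathbf 1_O)=-\varepsilon u+c_hR_p(G\mathbf 1_O)$. By~\eqref{eq:closure} and~\eqref{eq:pair},
\[
 \ip{v_p-v_1}f=-\varepsilon\ip vf+O(h^{1-\theta}).
\]
Thus either $p$ or the uniform density has the required bias.
\end{proof}

\subsection{The bias on constants}
\begin{proposition}[Constant targets]\label{prop:const}
For small $h$, some density $p'$ has $|\int_OG_{p'}\dd y|\gtrsim h^{-\theta}$.
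\end{proposition}
\begin{proof}
Take $p$ from Proposition~\ref{prop:scatter}, and put $G=G_p$ and $\Gamma=\norm G_{L^1(O)}$. Then $\Gamma\gtrsim h^{-\theta}$. This is Lemma~\ref{lem:noise} if $\theta=0$, and follows from $|\ip{v_p}f|\lesssim1+\Gamma$ if $\theta>0$. If $|\int_OG|\ge\Gamma/2$, we are done.

Otherwise let $\eta$ be $\sign G$ minus its mean on $O$, and zero off $O$. Then $|\eta|\le2$ and $\int\eta G\ge\Gamma/2$. Put $u=R_p(\eta G)$. By~\eqref{eq:closure}, Proposition~\ref{prop:three} applies to $u$. Test its equation against the constant one and use~\eqref{eq:pair}:
\[
 \int_Opu=\int\eta G+O(h^{\tau-\theta}).
\]
If $p\ne1$, then $\theta>\theta_1$, and~\eqref{eq:three} gives
\[
 \int_O|p-1||u|\lesssim h^{-\theta_1}+h^{1/2-\theta}=o(h^{-\theta}).
\]
In all cases $\int_Ou\gtrsim h^{-\theta}$. For small $\varepsilon$, the function $p+\varepsilon\eta$ is a density and
\[
 G_{p+\varepsilon\eta}=G-\varepsilon u+\varepsilon^2R_{p+\varepsilon\eta}(\eta u).
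\]
By~\eqref{eq:closure} again, the last term is $O(\varepsilon^2h^{-\theta})$ in $L^1(O)$. For a small fixed $\varepsilon$, the integrals of $G_{p+\varepsilon\eta}$ and $G$ over $O$ thus differ by at least $ch^{-\theta}$. One of the two densities is the required $p'$.
\end{proof}

\section{From bias bounds to squared risks}
All lower bounds in this appendix use $N(0,\sigma^2)$ noise.

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Let $\mathcal E$ be the event of Lemma~\ref{lem:design}(c), with $\varepsilon$ small and $C'$ large.

\emph{Upper bounds.}
On $\mathcal E$, Proposition~\ref{prop:upper} bounds the first term of~\eqref{eq:error} for all $x\in U$. By Lemma~\ref{lem:noise}, the second term is conditionally sub-Gaussian with variance proxy
\begin{equation}\label{eq:var}
 \sigma^2\norm{G_{\mu_n}}^2_{L^2(\mu_n)}/(n\rho^d)\asymp1/(nb^d).
\end{equation}
In the regime~\eqref{eq:regime}, $\rho$ and $\lambda$ are at least a fixed negative power of $n$. The fit to any responses $Y_i$ has squared RKHS norm at most $(n\lambda)^{-1}\sum_iY_i^2$. Since $m<\tau-d/2$, its derivative $D^\alpha$ has a H\"older norm of some fixed positive order whose conditional second moment is at most $n^C$. Hence $\mathcal E^c$ contributes $O(1/n)$ to either risk. For the same reason, the supremum of the noise over $U$ may be replaced by a maximum over a grid of polynomial size. This maximum costs a factor $\log n$.

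\emph{Lower bounds for the bias.}
Take $x=x_0$. If $[f]_h\lesssim1$, then $cb^sf((\cdot-x_0)/\rho)\in\FF_s(F)$. Proposition~\ref{prop:scatter} and~\eqref{eq:stable} therefore provide a law in $\mathcal P$ under which the first term of~\eqref{eq:error} has modulus at least $ch^{-\theta}b^s$ on $\mathcal E$.

Next take a constant target and the density of Proposition~\ref{prop:const}. By~\eqref{eq:Gv}, $\ip{v_{\mu_n}}1=h^\nu\widehat\phi(0)^{-1}\int_{\RR^d}G_{\mu_n}$. So \eqref{eq:stable} and~\eqref{eq:pair} give
\[
 |\ip{v_{\mu_n}}1|\ge h^{-\theta}(ch^\nu-Cb^\tau)\qquad\text{on }\mathcal E.
\]
Since $b^\tau\le b^s$, one of the two laws gives at least $ch^{-\theta}(b^s+h^\nu)$.

\emph{Lower bounds for the noise.}
For Gaussian noise, \eqref{eq:var} is the conditional variance. This completes~\eqref{eq:curve}. For $\Risk_U$, choose at least $cb^{-d}$ points of $U$ that are $Cb$-separated. By Lemma~\ref{lem:noise}, the increments of the noise term between them have variance at least $c/(nb^d)$. Sudakov's inequality gives the factor $\log(1/b)$. Adding the conditional bias cannot reduce the expected squared supremum, by symmetry and convexity.
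\end{proof}

\begin{lemma}[The remaining parameters]\label{lem:rest}
If $0<\rho\le\rho_0$ and $\lambda\ge0$ do not satisfy~\eqref{eq:regime}, then $\Risk_{\rm pt}(\rho,\lambda)\gtrsim(\log n)^{-2}$. For fixed $\rho$, the same bound holds under each design density.
\end{lemma}
\begin{proof}
The constants $\rho_1>0$ and $C_1\ge1$ are fixed in Case 4.

\emph{Case 1: $n\rho^d\le C_1$.}
With probability bounded below, no design point lies within distance $\rho$ of $x_0$. Then $D^\alpha\widehat f(x_0)=0$ for every target, so the risk is bounded below.

\emph{Case 2: $n\rho^d>C_1$ and $h\le h_0$.}
Here $nb^d<C_0\log n$. By~\eqref{eq:krr}, the conditional variance is $\sigma^2|(\mathbf K+n\lambda I)^{-1}D^\alpha\mathbf k_{x_0}|^2$, which is nonincreasing in $\lambda$. If $n(\rho h_0)^d\ge C_0\log n$, increase $\lambda$ until $nb^d=C_0\log n$. Then~\eqref{eq:var} gives the bound $c/\log n$. Otherwise $n\rho^d\lesssim\log n$. With probability bounded below, some entry of $D^\alpha\mathbf k_{x_0}$ then has modulus at least $c$, and every row of $\mathbf K$ has $O(\log n)$ nonzero entries. Since also $n\lambda\lesssim\log n$, the variance is at least $c(\log n)^{-2}$.

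\emph{Case 3: $h>h_0$ and $\rho\ge\rho_1$.}
Now $\lambda\gtrsim1$. The noiseless fit $\bar f$ satisfies $|D^\alpha\bar f(x_0)|^2\lesssim n^{-1}\sum_if^*(X_i)^2$, whose expectation is $O(\norm{f^*}_2^2)$. A fixed, sufficiently narrow multiple of $\varphi$ centered at $x_0$ has risk bounded below.

\emph{Case 4: $h>h_0$, $\rho<\rho_1$ and $n\rho^d>C_1$.}
Use the uniform design, and put $G=h^{-m}G_{\mu_n}$ and $v=h^{-m}v_{\mu_n}$. For every $\mu\ge0$, the operator $R_\mu:H^{-\tau}\to H^\tau$ has norm $O(h^{-\nu})$. The conjugation argument of Lemma~\ref{lem:design}(a) then gives $\norm G^\sharp_{H^\tau}\lesssim h^{-\nu}\lesssim1$. For the polynomial $f=y^\alpha+h^{-\nu}\phi*y^\alpha$, \eqref{eq:Gv} gives
\[
 |\ip vf-\alpha!|=\Big|\int_{\RR^d}Gy^\alpha\,(\mathrm dy-\mathrm d\mu_n)\Big|\lesssim\norm{\jb y^{-d}(\mathrm dy-\mu_n)}_{H^{-\tau}}.
\]
By independence and $\tau>d/2$, the right side has second moment $O(\rho^d+(n\rho^d)^{-1})$. For small $\rho_1$ and large $C_1$, we get $\ip vf\ge1/2$ with probability at least $1/2$. The target $c\rho^mf((\cdot-x_0)/\rho)$ is a polynomial with bounded coefficients, so it belongs to $\FF_s(F)$ for small $c$. By~\eqref{eq:error}, its conditional bias is $-c\ip vf$.

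For fixed $\rho$, only Case 3 and the first part of Case 2 are needed, and both apply to any density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Lemma~\ref{lem:rest} and $\Risk_U\ge\Risk_{\rm pt}$, it suffices to consider~\eqref{eq:regime}. For fixed $\rho$, we have $h\asymp b$ and $h^{-\theta}(b^s+h^\nu)\asymp b^{s-\theta}$. For variable $\rho$,
\[
 h^{-\theta}(b^s+h^\nu)\ge h^{-\theta}(b^s)^{1-\theta/\nu}(h^\nu)^{\theta/\nu}=b^{s-s\theta/\nu},
\]
with equality up to a factor two at $h=b^{s/\nu}$ and $\rho=b^{1-s/\nu}$.

Let $s_*$ denote the exponent of $b$ in either case. If $s_*\le m$, the bias term in~\eqref{eq:curve} is bounded below, which proves (c). If $s_*>m$, put $b_*=N^{-1/(2s_*+d)}$. The bias term is at least $cr_N(s_*)$ for $b\ge b_*$, and so is the noise term for $b\le b_*$. The choice $b=b_*$ satisfies~\eqref{eq:regime} and attains this order. This proves (a) and (b).

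By (b) and (c), the minimax rate requires $\theta=0$, that is, $\beta\ge\nu-1$. In that case Theorem~\ref{thm:curve} shows that it is attained exactly when $b\asymp N^{-1/(2s+d)}$ and $h^\nu\lesssim b^s$. Since $\rho=b/h$, this is (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
In the regime~\eqref{eq:regime}, Proposition~\ref{prop:focus} and~\eqref{eq:var} bound the worst-case risk for the given density from below by $c\{b^{2(s-\theta_1-m)}+(nb^{d+2m})^{-1}\}$. Minimizing in $b$ and using Lemma~\ref{lem:rest} proves (a).

For (b), consider the linear map from $f^*\in B^s_{\infty,\infty}(\Omega)$ to its conditional bias, regarded as a square-integrable random variable. It is bounded for each $n$. Its norm is at least $cb^{s-\theta_1-m}$, which tends to infinity. The uniform boundedness principle gives the required target.
\end{proof}

\section{Verification of the kernel assumption}\label{app:examples}
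\begin{proof}[Proof of Proposition~\ref{prop:examples}]
For $d\ge2$ and $\ell\ge k+(d+1)/2$, it is known that $\widehat\phi_{\ell,k}$ is strictly positive and comparable to $\jb\xi^{-(d+2k+1)}$. See~\cite{CH}, or~\cite{Gas} for positivity and~\cite[Theorems~1 and~2]{BFFP} for the behavior at infinity. This is (i).

For $0<r=|y|<1$, the substitution $u=r+(1-r)t$ gives
\[
 \phi_{\ell,k}(y)=(1-r)^{\ell+k}\int_0^1t^k(1-t)^{\ell-1}\{2r+(1-r)t\}^k\dd t .
\]
The integral is smooth and positive for all $r>0$. So $\phi_{\ell,k}$ is smooth on $0<|y|<1$ and has the required form at the edge.

Let $\chi(u)$ be smooth, equal to one on $[0,\frac12]$ and zero for $u\ge\frac34$. Define $\phi_0$ by replacing $(1-u)^{\ell-1}$ with $q(u)=\chi(u)(1-u)^{\ell-1}$ in the definition of $\phi_{\ell,k}$. Then $\phi_0$ vanishes near $S$, the difference $\phi_{\ell,k}-\phi_0$ is smooth near the origin, and
\[
 \widehat\phi_0(\xi)=c|\xi|^{-\nu}\int_0^\infty t^{d/2+k}J_{d/2+k}(t)\,q(t/|\xi|)\dd t .
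\]
For $t\ge1$, the Bessel function is a sum of $e^{\pm it}$ times symbols. Repeated integration by parts bounds the integral uniformly for $|\xi|\ge1$. Applying $|\xi|\partial_{|\xi|}$ to the integral only replaces $q$ by $-uq'$. Hence $\widehat\phi_0$ is a symbol of order $-\nu$. In particular $\phi_0$ is smooth away from the origin, and (ii) follows.

For the tapered kernel, let $\mathsf M$ be the Mat\'ern function. Its transform is a positive symbol comparable to $\jb\xi^{-\nu'}$. Convolution with the positive function $\widehat\phi_{\ell,k}$ preserves this comparison, which is (i). For (ii), move a smooth term into $\phi_0$ so that $g$ vanishes near the origin. Then $\mathsf M\phi_1$ has the required form. The transform of $\mathsf M\phi_0$ is the convolution of two integrable symbols. Split that integral smoothly and put the derivatives on a factor whose argument has size at least $c|\xi|$. This shows that it is a symbol of order $-\nu'$.
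\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Bej} A. Bejancu. Uniformly bounded Lebesgue constants for scaled cardinal interpolation with Mat\'ern kernels. arXiv:2009.00711, 2020.
\bibitem{BFFP} M. Bevilacqua, T. Faouzi, R. Furrer and E. Porcu. Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. \emph{Ann. Statist.} 47:828--856, 2019.
\bibitem{CH} A. Chernih and S. Hubbert. Closed form representations and properties of the generalised Wendland functions. \emph{J. Approx. Theory} 177:17--33, 2014.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34:251--270, 1973.
\bibitem{DMS} S. De Marchi and R. Schaback. Stability of kernel-based interpolation. \emph{Adv. Comput. Math.} 32:155--161, 2010.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21(205):1--38, 2020.
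\bibitem{Gas} G. Gasper. Positive integrals of Bessel functions. \emph{SIAM J. Math. Anal.} 6:868--881, 1975.
\bibitem{HNW} T. Hangelbroek, F. J. Narcowich and J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.} 42:1732--1760, 2010.
\bibitem{HL} Y. Hou and Y. Li. Kernel ridge regression over H\"older classes: function and derivative losses. arXiv:2607.26065, 2026.
\bibitem{Pin} M. A. Pinsky. Pointwise Fourier inversion and related eigenfunction expansions. \emph{Comm. Pure Appl. Math.} 47:653--681, 1994.
\bibitem{PZBE} E. Porcu, V. Zastavnyi, M. Bevilacqua and X. Emery. Stein hypothesis and screening effect for covariances with compact support. \emph{Electron. J. Stat.} 14:2510--2528, 2020.
\bibitem{St80} C. J. Stone. Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8:1348--1360, 1980.
\bibitem{St82} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10:1040--1053, 1982.
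\bibitem{TZ} R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.
\bibitem{Ward} J. P. Ward. $L^p$ error estimates for approximation by Sobolev splines and Wendland functions on $\RR^d$. arXiv:1103.5997, 2011.
\bibitem{Wen} H. Wendland. Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. \emph{Adv. Comput. Math.} 4:389--396, 1995.
\bibitem{XDGW} X. Xiang, W. Dai, M. G. Genton and W. Wang. Rate-preserving shrinking-support Gaussian process prediction. arXiv:2609.31284, 2026.
\bibitem{YBP} Y. Yang, A. Bhattacharya and D. Pati. Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753, 2017.
\end{thebibliography}
\end{document}
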